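# Degree-Robust Preconditioning of the Nonsymmetric/Symmetric Discontinuous Galerkin Method with Reconstruction on Selected Minimal Patches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study interior penalty methods for an elliptic problem on the reconstructed discontinuous space, which has degree $m$ and one unknown per element. Li, Liu and Yang preconditioned these methods with the piecewise constant stiffness matrix, and their bound on the condition number grows with $m$ and with the size of the element patches. We change only the choice of the patches, selecting exactly $\dim\mathbb P_m$ elements, the least possible number, by a weighted determinant criterion. If $m^2h\le c$, the same preconditioner then gives a condition number bounded independently of both $h$ and $m$, with a penalty parameter independent of $m$. This holds on Lipschitz polygons and polyhedra, for quasi-uniform or algebraically graded simplicial meshes. On quasi-uniform meshes we extend the uniform bound to $mh\le c$, with all patches of radius $O(mh)$, by adding a larger penalty and an exact solve in a boundary layer.

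**Keywords:** discontinuous Galerkin method; reconstructed discontinuous approximation; preconditioning; degree robustness; weighted Fekete points.

## 1. Introduction

Discontinuous Galerkin (DG) methods are a standard tool for elliptic problems [2]. They reach high order on unstructured meshes with elementwise bases. Their drawbacks are the large number of unknowns and a conditioning that deteriorates with both the mesh size $h$ and the degree $m$.

The reconstructed discontinuous approximation of Li, Ming, Sun and Yang [17] addresses the first drawback. It keeps one unknown per element $K$ and recovers a polynomial of degree $m$ by a least squares fit on a patch $S(K)$. Stability is measured by a norming constant $\Lambda_m\ge1$ of the patches. The sufficient condition for bounded $\Lambda_m$ used in [14, 17] requires the patch to fill a ball of radius at least $2m^2h_K$. It therefore needs $m^2h\lesssim1$ and of the order of $m^{2d}$ elements in dimension $d$.

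For the second drawback, preconditioners uniform in $h$ and $m$ are available for the full DG space; see for instance [1, 19]. For the reconstructed space, Li, Liu and Yang [14] constrained the fit at the barycenter and used the piecewise constant stiffness matrix $A_0$ as a preconditioner. On quasi-uniform meshes of convex domains, their main result [14, Theorem 3] for the interior penalty matrices $A_{m,\theta}$ is
$$\kappa(A_0^{-1}A_{m,\theta})\le C(m)\,\overline\Lambda_m^2,\qquad \overline\Lambda_m=\max_K\big(1+\Lambda_m\sqrt{\#S(K)}\big),\qquad\theta=\pm1. \tag{1.1}$$
The factor $\overline\Lambda_m^2$ alone exceeds $\dim\mathbb P_m$. The approach has since been carried to biharmonic, Helmholtz, interface and Darcy problems [15, 27, 16, 4], but to our knowledge without a bound uniform in $m$. Remark 2 of [14] leaves the dependence on $m$ open. It also notes the lack of stability bounds when $\#S(K)=\dim\mathbb P_m$.

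In this paper we settle both points by choosing the patches differently.

1. For $m^2h\le c$ we construct patches with $\#S(K)=\dim\mathbb P_m$ for which
$$\kappa(A_0^{-1}A_{m,\theta})\le C,\qquad\theta=\pm1,$$
with $C$ and the penalty parameter independent of $h$ and $m$ (Theorem 2). The least squares problem, the bilinear forms and the preconditioner are those of [14]. The domain may be nonconvex and the simplicial mesh may be graded (Assumption 1). The factor $\overline\Lambda_m$ also disappears from the energy error estimate (Theorem 1).
2. For quasi-uniform meshes and $mh\le c$, we obtain a uniform condition number with minimal patches that all have radius $O(mh)$ (Theorem 4). This variant uses a larger penalty and an exact solve near $\partial\Omega$. The range of $m$ is the largest possible up to a constant, since $\dim\mathbb P_m$ cannot exceed the number of elements. It allows exponential convergence for analytic solutions (Theorem 3).

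Our patches may have gaps. We make no claim about the unweighted fit on the layered patches of [14].

Several ingredients come from earlier work. Extracting approximate Fekete points by pivoted QR is due to Sommariva and Vianello [21]. Closest to our selection is Davydov [5], who applies pivoted QR to a distance-weighted collocation matrix and compares the resulting stencil with the full candidate set. Exchanges that increase a determinant are used by Gu and Eisenstat [11]. Deducing a sampling inequality from a Markov inequality is the norming set method; see [23], and [6] for rapidly decaying reproductions at fixed degree. Nevai and Totik [18] proved that the Markov constant for the weight $\exp(-|x|^\beta)$ on $\mathbb R$, $0<\beta<1$, does not depend on the degree, and this motivates our weight. The main new steps are a localized sampling inequality uniform in $m$ (Lemma 3) and a norm equivalence proved without inverse estimates (Lemma 7).

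Section 2 fixes the notation and the mesh properties. Section 3 constructs the space and proves its stability. Section 4 treats the elliptic problem and the preconditioner, and Section 5 covers the range $mh\le c$. Section 6 concludes.

## 2. Preliminaries

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polygonal or polyhedral domain. We consider
$$-\nabla\cdot(A\nabla u)=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega, \tag{2.1}$$
where $A$ is a constant symmetric positive definite matrix. We write $B(x,r)$ for the closed ball, and use two standard properties of Lipschitz domains.

**(G1)** Every $x\in\overline\Omega$ is the vertex of a circular cone in $\overline\Omega$ with a fixed aperture and a fixed radius $R_\Omega$. Hence there is $c_0\in(0,1)$ such that $\overline\Omega\cap B(x,r)$ contains a ball of radius $c_0r$ whenever $r\le R_\Omega$.

**(G2)** Any $x,y\in\Omega$ are joined by a polygonal path in $\Omega$ of length at most $C_\Omega|x-y|$.

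Let $\mathcal T_h$ be a conforming mesh of $n_e$ closed simplices, with faces $\mathcal E_h$ and boundary faces $\mathcal E_h^B$. An element $K$ has barycenter $x_K$, diameter $h_K$ and inradius $\rho_K$. A face $e$ has diameter $h_e$, and $h:=\max_Kh_K$. Put
$$\delta(K,T):=1+|x_K-x_T|/h_K .$$

**Assumption 1.** There are $C_\sigma\ge1$ and $\gamma\in[0,1)$ such that
$$h_K\le C_\sigma\rho_K,\qquad h_T\le C_\sigma h_K\,\delta(K,T)^\gamma\qquad\forall K,T\in\mathcal T_h .$$

The second condition is the slow growth condition of Hangelbroek [12]; see also [7]. The case $\gamma=0$ is quasi-uniformity. The condition also holds for meshes graded towards a set $Z$ of corners or edges by
$$h_K\simeq h_0\big(h_0^{1/(1-\gamma)}+\operatorname{dist}(x_K,Z)\big)^\gamma,$$
because the bracket is a 1-Lipschitz function of $x_K$ and is at least a constant times $h_K$.

The constants $C,c>0$ depend only on $\Omega$, $C_\sigma$ and $\gamma$, and from Section 4 on also on $A$ and the penalty parameter. Further dependence is shown by subscripts. No constant depends on $h$ or $m$.

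On a face shared by $K^\pm$ with outward normals $\mathbf n^\pm$, let $[\![w]\!]=w^+\mathbf n^++w^-\mathbf n^-$ and $\{\tau\}=(\tau^++\tau^-)/2$. On a boundary face, let $[\![w]\!]=w\mathbf n$ and $\{\tau\}=\tau$. Define
$$\|w\|_{\rm DG}^2:=\sum_K\|\nabla w\|_{L^2(K)}^2+\sum_{e}h_e^{-1}\|[\![w]\!]\|_{L^2(e)}^2,\qquad |\!|\!|w|\!|\!|_{\rm DG}^2:=\|w\|_{\rm DG}^2+\sum_eh_e\|\{\nabla w\}\|_{L^2(e)}^2 .$$
We write $|\nabla^jw|$ for the norm of $\nabla^jw$ as a multilinear form, and set
$$\|w\|_{*,K}:=\sum_{j=0}^2h_K^j\|\nabla^jw\|_{L^\infty(K)} .$$
For a sequence $\xi=(\xi_K)_{K\in\mathcal T_h}$, let
$$\|\xi\|_h^2:=\sum_Kh_K^{d-2}\xi_K^2,\qquad(\mathcal G_N\xi)_K:=\sum_T\delta(K,T)^{-N}\xi_T .$$
Shape regularity gives, for piecewise $C^1$ functions,
$$|\!|\!|w|\!|\!|_{\rm DG}\le C\|\xi\|_h,\qquad \xi_K:=\|w\|_{L^\infty(K)}+h_K\|\nabla w\|_{L^\infty(K)}. \tag{2.2}$$
Let $\psi\in C^1(K)$ be scalar or vector valued, and let $0<\eta\le1$. Comparing $\psi(x)$ with its mean over $x+\eta(K-x)\subset K$ gives
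$$\|\psi\|_{L^\infty(K)}\le C(\eta h_K)^{-d/2}\|\psi\|_{L^2(K)}+\eta h_K\|\nabla\psi\|_{L^\infty(K)}. \tag{2.3}$$
Let $\mathbb P_m$ denote the real polynomials of degree at most $m$. Chebyshev's growth inequality, applied on lines through $z$, gives in every dimension
$$\max_{B(z,t)}|p|\le(2t/r)^m\max_{B(z,r)}|p|,\qquad p\in\mathbb P_m,\quad t\ge r. \tag{2.4}$$

**Lemma 1.** *Let Assumption 1 hold, and put $b=1/(1-\gamma)$, $N_0=d(1+b)+1$ and $N_1=b(N_0+1)$.*

*(i) We have $\delta(T,K)+h_T/h_K+h_K/h_T\le C\delta(K,T)^b$. For $x\in T$ we have $\delta(K,T)\le C(1+|x-x_K|/h_K)$.*

*(ii) $\sum_T\delta(K,T)^{-N_0}\le C$.*

*(iii) $\|\mathcal G_{N_1}\xi\|_h\le C\|\xi\|_h$.*

*(iv) There is a chain $\mathcal C(K,T)$ of distinct elements $K=T_0,\dots,T_k=T$ such that consecutive elements share a face and $\delta(K,T_i)\le C\delta(K,T)$.*

*Proof.* (i) Since $h_K/h_T\le C_\sigma\delta(T,K)^\gamma$, we have $\delta(T,K)\le C_\sigma\delta(T,K)^\gamma\delta(K,T)$. This bounds $\delta(T,K)$, and Assumption 1 then bounds both ratios. For $x\in T$,
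$$\delta(K,T)\le1+|x-x_K|/h_K+C_\sigma\delta(K,T)^\gamma,$$
and the last term is at most $\delta(K,T)/2+C$.

(ii) The elements with $\delta(K,T)\le t$ lie in $B(x_K,Cth_K)$ and have volume at least $c(h_Kt^{-b})^d$. There are thus at most $Ct^{d(1+b)}$ of them, and we sum over dyadic $t$.

(iii) Recall that $d-2\le1$. The Cauchy–Schwarz inequality, (ii) and (i) give
$$\|\mathcal G_{N_1}\xi\|_h^2\le C\sum_{K,T}h_K^{d-2}\delta(K,T)^{-N_1}\xi_T^2\le C\sum_Th_T^{d-2}\xi_T^2\sum_K\delta(K,T)^{-bN_0}.$$
The inner sum is at most $C\sum_K\delta(T,K)^{-N_0}\le C$.

(iv) Join $x_K$ to $x_T$ by (G2), and perturb the path slightly so that it avoids all subsimplices of dimension at most $d-2$. The elements it meets contain a chain from $K$ to $T$. The bound follows from the second part of (i). ∎

## 3. The Reconstructed Approximation on Minimal Patches

Let $U_h^0$ be the piecewise constant space, and write $v_K=v|_K$. Fix $m\ge1$ and set
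$$\beta:=(1-\gamma)/3,\qquad\alpha:=6\log(16/c_0).$$
A constant $\varepsilon\in(0,1/4]$, depending only on $\Omega$, $C_\sigma$ and $\gamma$, will be fixed in Lemma 3.

Each element receives a search radius $R_K$. Put $\nu=1$ if $B(x_K,R_K)\subset\overline\Omega$, and $\nu=2$ otherwise. We call $R_K$ *admissible* if
$$R_K\le R_\Omega\quad\text{and}\quad m^\nu h_T\le\varepsilon R_K\ \text{ for every }T\text{ that meets }B(x_K,R_K). \tag{3.1}$$
If $m^2h\le\varepsilon R_\Omega$, an admissible choice for all elements is
$$R_K=\begin{cases}mh/\varepsilon,&\operatorname{dist}(x_K,\partial\Omega)\ge mh/\varepsilon,\\ m^2h/\varepsilon,&\text{otherwise.}\end{cases} \tag{3.2}$$

**Step 1 (the patch).** Define the candidate set $\mathcal N(K):=\{T:|x_T-x_K|\le R_K\}$ and the weight
$$\omega_K:=e^{-Q_K},\qquad Q_K(x):=\Big(1+\varepsilon\frac{|x-x_K|}{h_K}\Big)^\beta+\alpha m\frac{|x-x_K|^2}{R_K^2}.$$
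The first term of $Q_K$ will give a decay independent of $m$. The second keeps weighted polynomials small near the edge of the search ball.

Let $n=\dim\mathbb P_m-1$, and let $\varphi_1,\dots,\varphi_n$ be a basis of $\{p\in\mathbb P_m:p(x_K)=0\}$. For $T\in\mathcal N(K)$, put
$$\mathbf z_T:=\omega_K(x_T)\big(\varphi_1(x_T),\dots,\varphi_n(x_T)\big)\in\mathbb R^n .$$
For admissible $R_K$, Lemma 3 shows that these vectors span $\mathbb R^n$. Choose $T_1,\dots,T_n\in\mathcal N(K)$ such that the $\mathbf z_{T_j}$ form a basis and
$$\mathbf z_T=\sum_{j=1}^nc_{T,j}\,\mathbf z_{T_j}\quad\text{with}\quad|c_{T,j}|\le2\qquad\forall T\in\mathcal N(K). \tag{3.3}$$
To find them, start from any basis and replace $T_j$ by $T$ whenever $|c_{T,j}|>2$. By Cramer's rule each exchange at least doubles the absolute determinant, so the process stops. Since $\mathbf z_K=0$, the patch
$$S(K):=\{K,T_1,\dots,T_n\}$$
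has exactly $\dim\mathbb P_m$ elements, and their barycenters are unisolvent for $\mathbb P_m$.

**Step 2 (the fit).** As in [14], for $v\in U_h^0$ or $v\in C^0(\Omega)$, let $\mathcal R_K^mv$ solve
$$\min_{p\in\mathbb P_m}\sum_{T\in S(K)}\big(p(x_T)-v(x_T)\big)^2\quad\text{subject to}\quad p(x_K)=v(x_K). \tag{3.4}$$
On our patches the solution is the interpolant
$$\mathcal R_K^mv=\sum_{T\in S(K)}v(x_T)L_{K,T},$$
where $L_{K,T}$ are the Lagrange polynomials. Set $(\mathcal R^mv)|_K:=(\mathcal R_K^mv)|_K$ and $U_h^m:=\mathcal R^mU_h^0$. The constraint makes $\mathcal R^m$ injective on $U_h^0$, so the functions $\lambda_K:=\mathcal R^m\mathbf 1_K$ form a basis of $U_h^m$.

**Remark 1.** The selection has polynomial cost. Start from the basis given by column-pivoted QR, with pivots $r_1,\dots,r_n$. In the associated orthonormal basis, the $i$-th coordinate of every $\mathbf z_T$ is at most $|r_i|$ in modulus. By Hadamard's inequality, no determinant exceeds $n^{n/2}\prod_i|r_i|$. Hence there are at most $\frac n2\log_2n$ exchanges, each a rank-one update of $(c_{T,j})$. The total is $O(\#\mathcal N(K)\,n^2\log n)$ operations in exact arithmetic.

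The stability analysis starts with an estimate in one variable.

**Lemma 2.** *Let $k\ge2$ be an integer, $a\ge1$ and $\lambda\in[-a,a]$. Let $q$ be a real polynomial of degree at most $k$ with*
$$\log|q(s)|\le\lambda s+a\big(1+|s|^{2/3}+s^2/k\big),\qquad-k\le s\le k .$$
*Then $|q(z)|\le C_a$ for all complex $|z|\le1$, where $C_a$ depends only on $a$. In particular, all coefficients of $q$ are bounded by $C_a$.*

*Proof.* We may assume $q\ne0$. On $[-k,k]$ we have $\log|q|\le4ak$. By (2.4),
$$\log|q(s)|\le4ak+k\log(2|s|/k),\qquad|s|>k .$$
Let $z=x+iy$ with $|z|\le1$ and $y\neq0$. The Poisson kernel $P_z(s)=|y|/(\pi|s-z|^2)$ has integral one, and $P_z(s)\le2s^{-2}$ for $|s|\ge2$. We have
$$\log|q(z)|\le\int_{\mathbb R}P_z(s)\log|q(s)|\,ds,$$
because for a linear factor $s-\zeta$ the integral equals $\max\{\log|z-\zeta|,\log|z-\bar\zeta|\}$.

The range $|s|>k$ contributes at most $4\int_1^\infty(4a+\log2t)\,t^{-2}dt$. On $[-k,k]$, splitting at $|s|=2$ shows that $\int_{-k}^kP_z(s)(1+|s|^{2/3}+s^2/k)\,ds$ is bounded by an absolute constant. The linear term satisfies
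$$\Big|\int_{-k}^ksP_z(s)\,ds\Big|\le|x|+\frac{|y|}{\pi}\Big|\log\frac{|k-z|}{|k+z|}\Big|\le1+\log3 .$$
This bounds $|q(z)|$. Real $z$ follow by continuity, and the coefficient bound is Cauchy's estimate. ∎

**Lemma 3.** *Under Assumption 1 there is $\varepsilon\in(0,1/4]$, depending only on $\Omega$, $C_\sigma$ and $\gamma$, such that for all $m\ge1$, all admissible $R_K$ and all $p\in\mathbb P_m$,*
$$\|p\|_{*,K}+\max_{\overline\Omega\cap B(x_K,R_K)}\omega_K|p|\le C\max_{T\in\mathcal N(K)}\omega_K(x_T)|p(x_T)| .$$

*Proof.* We drop the index $K$ from $R$, $Q$ and $\omega$. The constants in this proof do not depend on $\varepsilon$. Let $p\ne0$ and $D=\overline\Omega\cap B(x_K,R)$. Let $M=\max_D\omega|p|$ be attained at $x_*$.

*Location of the maximum.* By (G1), $\overline\Omega\cap B(x_K,R/4)$ contains a ball of radius $c_0R/4$. Let $y$ maximize $|p|$ on this ball. By (2.4), $|p|\le(16/c_0)^m|p(y)|$ on $D$. If $x\in D$ and $|x-x_K|\ge R/2$, then $Q(x)-Q(y)\ge3\alpha m/16$. The choice of $\alpha$ gives
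$$\omega(x)|p(x)|\le e^{-3\alpha m/16}(16/c_0)^m\,\omega(y)|p(y)|<M .$$
Hence $|x_*-x_K|<R/2$.

*Derivative bounds.* For $x\in D$ with $|x-x_K|\le3R/4$, put
$$r(x):=1+\varepsilon\frac{|x-x_K|}{h_K},\qquad\ell(x):=\min\Big\{\frac{h_Kr(x)^\gamma}{\varepsilon},\ \frac{R}{16m^\nu}\Big\}.$$
For $t\ge0$ we have $(1+t)^\beta-1\le t^{1/3}$. Since $\beta=(1-\gamma)/3$, it follows that
$$(r+r^\gamma|\tau|)^\beta-r^\beta\le r^\beta(r^{\gamma-1}|\tau|)^{1/3}=|\tau|^{1/3}.$$
Expanding the quadratic part of $Q$, we obtain for every unit vector $\zeta$ and every $\tau\in\mathbb R$
$$Q(x+\ell\tau\zeta)-Q(x)\le|\tau|^{1/3}+\lambda\tau+\alpha m^{1-2\nu}\tau^2, \tag{3.5}$$
where $\lambda=2\alpha m\ell\,\zeta\cdot(x-x_K)/R^2$ satisfies $|\lambda|\le\alpha m^{1-\nu}$.

If $\nu=1$, let $\zeta$ be arbitrary. If $\nu=2$, let $\zeta$ be a direction of the cone (G1) at $x$. In both cases $x+\ell s^\nu\zeta\in D$ for $|s|\le2m$, since $\ell|s|^\nu\le R/4$. The polynomial
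$$q(s):=\omega(x)\,p(x+\ell s^\nu\zeta)/M$$
has degree at most $2m$. For $|s|\le2m$, the definition of $M$ and (3.5) give
$$\log|q(s)|\le\begin{cases}|s|^{1/3}+\lambda s+\alpha s^2/m,&\nu=1,\\ |s|^{2/3}+\alpha s^2/m+\alpha s^4/m^3\le|s|^{2/3}+5\alpha s^2/m,&\nu=2.\end{cases}$$
Lemma 2 applies with $k=2m$ and $a=10\alpha$. The coefficient of $s^{\nu j}$ then gives $\ell^j|\partial_\zeta^jp(x)|\le CM/\omega(x)$ for $j=1,2$. By equivalence of norms in finite dimensions, a linear or quadratic form is controlled by its values on a spherical cap of fixed aperture. Thus
$$|\nabla^jp(x)|\le C_1\,\ell(x)^{-j}M/\omega(x),\qquad j=1,2. \tag{3.6}$$

*Passage to barycenters.* Let $T$ be any element that meets $B(x_K,R/2)$. By (3.1), $h_T\le\varepsilon R/m^\nu\le R/4$. So $T\subset B(x_K,3R/4)$ and $T\in\mathcal N(K)$. Assumption 1 and Lemma 1(i) give $h_T\le C\varepsilon^{-\gamma}h_Kr(x)^\gamma$ for $x\in T$. Together, these two bounds on $h_T$ yield
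$$h_T\le C_2\,\varepsilon^{1-\gamma}\ell(x)\qquad\forall x\in T .$$
Fix $\varepsilon\le1/4$ such that
$$C_2\varepsilon^{1-\gamma}\le1,\qquad C_1C_2e^{1+2\alpha}\varepsilon^{1-\gamma}\le\tfrac12 .$$
Then (3.5) with $|\tau|\le1$ shows that $Q$ varies by at most $1+2\alpha$ on $T$.

First take $T\ni x_*$. By (3.6), $|p(x_T)-p(x_*)|\le M/(2\omega(x_*))=|p(x_*)|/2$. Therefore
$$M\le2e^{1+2\alpha}\omega(x_T)|p(x_T)| .$$
Next take $T=K$. There $Q\le2+2\alpha$ and $\ell\ge h_K$, so the definition of $M$ and (3.6) give $\|p\|_{*,K}\le CM$. ∎

From now on $\varepsilon$ is fixed and Assumption 1 is in force. The next lemma replaces the constant $\overline\Lambda_m$.

**Lemma 4.** *If $R_K$ is admissible, then*
$$\|L_{K,T}\|_{*,K}\le C\exp\big(-(\varepsilon\,\delta(K,T))^\beta\big)\qquad\forall T\in S(K). \tag{3.7}$$
*In particular, $\sum_{T\in S(K)}|L_{K,T}|\le C$ on $K$.*

*Proof.* The polynomial $L_{K,T_j}$ vanishes at $x_K$, so it is a combination of the $\varphi_i$. Taking the same combination of the components of (3.3) gives
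$$\omega_K(x_T)|L_{K,T_j}(x_T)|=|c_{T,j}|\,\omega_K(x_{T_j})\le2\omega_K(x_{T_j})\qquad\forall T\in\mathcal N(K). \tag{3.8}$$
Lemma 3 yields $\|L_{K,T_j}\|_{*,K}\le C\omega_K(x_{T_j})$. Since $Q_K(x_T)\ge(\varepsilon\delta(K,T))^\beta$, this proves (3.7) for $T\ne K$. By Lemma 1(ii) these bounds have a bounded sum. The case $T=K$ then follows from $L_{K,K}=1-\sum_jL_{K,T_j}$. ∎

**Lemma 5.** *Let $R_K$ be admissible, let $k,N\ge0$, and let $\xi$ be a nonnegative sequence. If*
$$|w(x_T)|\le\delta(K,T)^k\sum_{T'\in\mathcal C(K,T)}\xi_{T'}\qquad\forall T\in S(K),$$
*then $\|\mathcal R_K^mw\|_{*,K}\le C_{k,N}(\mathcal G_N\xi)_K$.*

*Proof.* By Lemma 1(iv), $|w(x_T)|\le C_N\delta(K,T)^{k+N}(\mathcal G_N\xi)_K$. The right-hand side of (3.7) is at most $C_{k,N}\delta(K,T)^{-k-N-N_0}$. Multiply the two bounds and sum over $T$ by Lemma 1(ii). ∎

For $v\in U_h^0$, define $J_T(v):=\sum_{e\subset\partial T}\big|[\![v]\!]|_e\big|$. Then $\|J(v)\|_h\le C\|v\|_{\rm DG}$, and $|v_T-v_K|\le\sum_{T'\in\mathcal C(K,T)}J_{T'}(v)$. Lemma 5 with $w=v-v_K$ gives, for admissible $R_K$,
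$$\|\mathcal R_K^mv-v_K\|_{*,K}\le C_N\big(\mathcal G_NJ(v)\big)_K . \tag{3.9}$$
The same lemma gives the approximation property.

**Lemma 6.** *Let all $R_K$ be admissible. For integers $1\le s\le m$ and $u\in H^{s+1}(\Omega)$,*
$$|\!|\!|u-\mathcal R^mu|\!|\!|_{\rm DG}^2\le C_s\sum_Kh_K^{2s}|u|_{H^{s+1}(K)}^2 .$$

*Proof.* Put $\xi_T=h_T^{s+1-d/2}|u|_{H^{s+1}(T)}$, so that the sum on the right is $\|\xi\|_h^2$. Let $q_T\in\mathbb P_s$ be the usual Lagrange interpolant of $u$ on $T$. It satisfies
$$\|u-q_T\|_{L^\infty(T)}+h_T^{j-d/2}|u-q_T|_{H^j(T)}\le C_s\xi_T,\qquad0\le j\le s+1 .$$
By the scaled trace inequality, the piecewise polynomial $q$ with $q|_T=q_T$ satisfies $|\!|\!|u-q|\!|\!|_{\rm DG}\le C_s\|\xi\|_h$.

Let $T'$ and $T''$ share a face $e$. The derivatives of $u$ of order $j\le s$ have single-valued traces on $e$. The trace inequality and equivalence of norms on $\mathbb P_s(e)$ therefore give
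$$h_e^j\|\nabla^j(q_{T'}-q_{T''})\|_{L^\infty(e)}\le C_s(\xi_{T'}+\xi_{T''}).$$
Taylor expansion at a point of $e$ yields
$$|(q_{T'}-q_{T''})(x)|\le C_s\big(1+|x-x_{T'}|/h_{T'}\big)^s(\xi_{T'}+\xi_{T''}),\qquad x\in\mathbb R^d .$$
For $T'\in\mathcal C(K,T)$, Lemma 1(i) and (iv) give $1+|x_T-x_{T'}|/h_{T'}\le C\delta(K,T)^{1+b}$. Telescoping along the chain, we obtain
$$|(u-q_K)(x_T)|\le C_s\,\delta(K,T)^{s(1+b)}\sum_{T'\in\mathcal C(K,T)}\xi_{T'} .$$
Since $\mathcal R_K^mq_K=q_K$, Lemma 5 gives $\|\mathcal R_K^mu-q_K\|_{*,K}\le C_s(\mathcal G_{N_1}\xi)_K$. By (2.2) and Lemma 1(iii), $|\!|\!|\mathcal R^mu-q|\!|\!|_{\rm DG}\le C_s\|\xi\|_h$. The triangle inequality finishes the proof. ∎

## 4. Approximation and Preconditioning of the Elliptic Problem

Throughout this section all $R_K$ are admissible. The symmetric ($\theta=-1$) and nonsymmetric ($\theta=1$) methods seek $u_h\in U_h^m$ with
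$$a_{h,\theta}(u_h,w)=l_{h,\theta}(w)\qquad\forall w\in U_h^m, \tag{4.1}$$
where
$$a_{h,\theta}(v,w):=\sum_K\int_KA\nabla v\cdot\nabla w+\sum_{e\in\mathcal E_h}\int_e\Big(-\{A\nabla v\}\cdot[\![w]\!]+\theta\{A\nabla w\}\cdot[\![v]\!]+\frac{\mu}{h_e}[\![v]\!]\cdot[\![w]\!]\Big),$$
$$l_{h,\theta}(w):=\int_\Omega fw+\sum_{e\in\mathcal E_h^B}\int_eg\Big(\theta A\nabla w\cdot\mathbf n+\frac{\mu}{h_e}w\Big).$$

Inverse estimates would introduce powers of $m$ into the analysis. We avoid them by proving the norm equivalence first, using the control of second derivatives in (3.9).

**Lemma 7.** *For all $v\in U_h^0$,*
$$c\|v\|_{\rm DG}\le\|\mathcal R^mv\|_{\rm DG}\le|\!|\!|\mathcal R^mv|\!|\!|_{\rm DG}\le C\|v\|_{\rm DG}.$$

*Proof.* Put $w=\mathcal R^mv$ and $t_K=h_K\|\nabla w\|_{L^\infty(K)}$. Since $w(x_K)=v_K$, we have $\|w-v\|_{L^\infty(K)}\le t_K$. By (2.2),
$$|\!|\!|w-v|\!|\!|_{\rm DG}\le C\|t\|_h . \tag{4.2}$$
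Estimate (3.9) and Lemma 1(iii) give $\|t\|_h\le C\|v\|_{\rm DG}$. Since $|\!|\!|v|\!|\!|_{\rm DG}=\|v\|_{\rm DG}$, the upper bound follows.

For the lower bound, apply (2.3) to $\nabla w$ and bound $h_K^2\|\nabla^2w\|_{L^\infty(K)}$ by (3.9). For $0<\eta\le1$ this gives
$$t_K\le C\eta^{-d/2}h_K^{1-d/2}\|\nabla w\|_{L^2(K)}+C_N\,\eta\,\big(\mathcal G_NJ(v)\big)_K . \tag{4.3}$$
Take $N=N_1$. By (4.2) and Lemma 1(iii),
$$\|v\|_{\rm DG}\le\|w\|_{\rm DG}+C\|t\|_h\le C\eta^{-d/2}\|w\|_{\rm DG}+C\eta\|v\|_{\rm DG}.$$
For a small fixed $\eta$, the last term is absorbed on the left. ∎

**Lemma 8.** *There is $\mu_0$, depending only on $\Omega$, $C_\sigma$, $\gamma$ and $A$, with the following property. If $\theta=-1$ and $\mu\ge\mu_0$, or if $\theta=1$ and $\mu>0$, then*
$$|a_{h,\theta}(v,w)|\le C|\!|\!|v|\!|\!|_{\rm DG}|\!|\!|w|\!|\!|_{\rm DG}\qquad\forall v,w\in U_h^m+H^2(\Omega),$$
$$a_{h,\theta}(w,w)\ge c|\!|\!|w|\!|\!|_{\rm DG}^2\qquad\forall w\in U_h^m .$$

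*Proof.* Boundedness is the Cauchy–Schwarz inequality. For $w\in U_h^m$, write $\|w\|_{\rm DG}^2=G^2+F^2$, where $G^2$ is the gradient part and $F^2$ the jump part. By Lemma 7, $|\!|\!|w|\!|\!|_{\rm DG}^2\le C(G^2+F^2)$. Let $\lambda_A$ be the smallest eigenvalue of $A$. Then $a_{h,1}(w,w)\ge\lambda_AG^2+\mu F^2$, which settles $\theta=1$. For $\theta=-1$, with constants independent of $\mu$,
$$a_{h,-1}(w,w)\ge\lambda_AG^2+\mu F^2-C(G^2+F^2)^{1/2}F\ge\tfrac12\lambda_AG^2+(\mu-C')F^2 .$$
Take $\mu_0=C'+1$. ∎

**Theorem 1.** *Let Assumption 1 hold, let the patches be those of Step 1 with admissible radii, and let $\mu$ be as in Lemma 8. If the solution of (2.1) lies in $H^{s+1}(\Omega)$ for an integer $1\le s\le m$, then*
$$|\!|\!|u-u_h|\!|\!|_{\rm DG}\le C_s\Big(\sum_Kh_K^{2s}|u|_{H^{s+1}(K)}^2\Big)^{1/2}.$$
*For given $s$, the constant does not depend on $m$.*

*Proof.* The method is consistent for $u\in H^2(\Omega)$ [2], so $a_{h,\theta}(u-u_h,w)=0$ for $w\in U_h^m$. Lemma 8 then gives $|\!|\!|u-u_h|\!|\!|_{\rm DG}\le C|\!|\!|u-\mathcal R^mu|\!|\!|_{\rm DG}$, and Lemma 6 applies. ∎

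We turn to the linear system. Identify $v\in U_h^0$ with the vector $\mathbf v=(v_K)\in\mathbb R^{n_e}$, and define
$$\mathbf w^\top A_{m,\theta}\mathbf v:=a_{h,\theta}(\mathcal R^mv,\mathcal R^mw),\qquad\mathbf w^\top A_0\mathbf v:=\sum_{e\in\mathcal E_h}h_e^{-1}\int_e[\![v]\!]\cdot[\![w]\!] .$$
For a symmetric positive definite $P$, let $\|\mathbf v\|_P^2=\mathbf v^\top P\mathbf v$. We write $\kappa(P^{-1}M)$ for the condition number in this norm. It equals the spectral condition number of $P^{-1/2}MP^{-1/2}$, and it bounds the ratio of the extreme moduli of the eigenvalues of $P^{-1}M$.

**Theorem 2.** *Let Assumption 1 hold, let $m\ge1$, and let all $R_K$ be admissible, which (3.2) achieves whenever $m^2h\le\varepsilon R_\Omega$. Let the patches be those of Step 1, so that $\#S(K)=\dim\mathbb P_m$, and let $\mu$ be as in Lemma 8. Then, for all $\mathbf v,\mathbf w\in\mathbb R^{n_e}$,*
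$$\mathbf v^\top A_{m,\theta}\mathbf v\ge c_*\|\mathbf v\|_{A_0}^2,\qquad|\mathbf w^\top A_{m,\theta}\mathbf v|\le C_*\|\mathbf v\|_{A_0}\|\mathbf w\|_{A_0}, \tag{4.4}$$
*and consequently*
$$\kappa(A_0^{-1}A_{m,\theta})\le C_*/c_*,\qquad\theta=\pm1 .$$
*The constants depend only on $\Omega$, $C_\sigma$, $\gamma$, $A$ and $\mu$. On quasi-uniform meshes, also $\kappa(A_{m,\theta})\le Ch^{-2}$.*

*Proof.* Since $\|\mathbf v\|_{A_0}=\|v\|_{\rm DG}$, Lemmas 7 and 8 give (4.4). Hence all singular values of $A_0^{-1/2}A_{m,\theta}A_0^{-1/2}$ lie in $[c_*,C_*]$. On a quasi-uniform mesh, the discrete Poincaré inequality $\|v\|_{L^2(\Omega)}\le C\|v\|_{\rm DG}$ and scaling give
$$ch^d|\mathbf v|^2\le\|\mathbf v\|_{A_0}^2\le Ch^{d-2}|\mathbf v|^2 .$$
Together with (4.4), this proves the last claim. ∎

For $\theta=-1$, preconditioned CG therefore converges at a rate independent of $h$ and $m$. For $\theta=1$, apply GMRES to the preconditioned system in the $A_0$ inner product. By (4.4) and the field-of-values estimate of [8], $k$ steps reduce its residual at least by the factor $(1-c_*^2/C_*^2)^{k/2}$. The same conclusions hold if $A_0$ is replaced by any spectrally equivalent symmetric positive definite matrix.

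**Remark 2.** Patches without gaps can be used if the fit is weighted. Let $S(K)$ be any patch containing $\mathcal N(K)$, and multiply the terms of (3.4) by
$$\varpi_T=\exp\big(-2(\varepsilon\delta(K,T))^\beta\big)\ge\omega_K(x_T)^2 .$$
For $T\ne K$, the fit $L_{K,T}$ of $\mathbf 1_T$ is an orthogonal projection, so $\sum_{T'}\varpi_{T'}L_{K,T}(x_{T'})^2\le\varpi_T$. Lemma 3 again gives (3.7). The later proofs use only (3.7), the constraint and the reproduction of $\mathbb P_m$. Hence the estimates of Theorems 1 and 2 hold for these patches too, uniformly in their size.

## 5. Preconditioning with a Boundary Layer Correction

The radius $m^2h/\varepsilon$ in (3.2) is used only near $\partial\Omega$. The same quadratic scale governs polynomials bounded at equispaced points of an interval [3], and it limits stable recovery from such data [20]. We now remove it by changing the preconditioner near the boundary.

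In this section $\gamma=0$, and we take
$$R_K=H:=\frac{2mh}{c_0\varepsilon}\quad\text{for all }K,\qquad\text{assuming}\quad H\le R_\Omega . \tag{5.1}$$
Thus the only restriction on the degree is $mh\le c$. Note that $H\ge8mh$. Let $d_K=\operatorname{dist}(x_K,\partial\Omega)$. The radius $H$ is admissible when $d_K\ge H$, so (3.9) and (4.3) hold on those elements.

Near the boundary we use the Markov inequality [24] and the inverse trace inequality [22]. For $p\in\mathbb P_m$ they read
$$\|\nabla p\|_{L^\infty(K)}\le Cm^2h_K^{-1}\|p\|_{L^\infty(K)},\qquad\|p\|_{L^2(\partial K)}^2\le Cm^2h_K^{-1}\|p\|_{L^2(K)}^2 . \tag{5.2}$$
The first of these and (2.3) with $\eta=cm^{-2}$ give
$$\|p\|_{L^\infty(K)}\le Cm^dh_K^{-d/2}\|p\|_{L^2(K)} . \tag{5.3}$$

**Lemma 9.** *Under (5.1), Step 1 is well defined for every $K$, and $\|L_{K,T}\|_{*,K}\le C^m$ for all $T\in S(K)$.*

*Proof.* By (G1) there is a ball $B(z,c_0H)\subset\overline\Omega\cap B(x_K,H)$. Let $K'$ contain $z$, and put $R'=c_0H/2=mh/\varepsilon$. Then $B(x_{K'},R')\subset B(z,c_0H)$, and $R'$ is admissible for $K'$. The weights for $(K',R')$ and for $(K,H)$ lie between $C^{-m}$ and $1$ on their respective balls. Hence (2.4) and Lemma 3 for $(K',R')$ give, for $p\in\mathbb P_m$,
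$$\max_{B(x_K,H)}|p|\le(8/c_0)^m\max_{B(x_{K'},R')}|p|\le C^m\max_{T\in\mathcal N(K)}\omega_K(x_T)|p(x_T)| .$$
So the vectors $\mathbf z_T$ span $\mathbb R^n$. The bound follows from (3.8), (5.2) and $L_{K,K}=1-\sum_jL_{K,T_j}$, with powers of $m$ absorbed into $C^m$. ∎

The reconstruction may be large near the boundary. The next lemma shows that the interior estimate survives.

**Lemma 10.** *Under (5.1), every $w\in U_h^m$ satisfies*
$$\sum_{K:\,d_K\ge2H}h_K^d\|\nabla w\|_{L^\infty(K)}^2\le C\|w\|_{\rm DG}^2 .$$

*Proof.* Write $w=\mathcal R^mv$ and $t_K=h_K\|\nabla w\|_{L^\infty(K)}$. Define
$$\phi_K:=\big(1+(2H-d_K)_+/h\big)^{-d}.$$
Since $\phi_K=1$ for $d_K\ge2H$, it suffices to bound $\|\phi t\|_h$. From $|d_K-d_T|\le|x_K-x_T|$ we get $\phi_K\le\delta(K,T)^d\phi_T$.

If $d_K\ge H$, then (4.3) with $N=N_1+d$ gives
$$\phi_Kt_K\le C\eta^{-d/2}h_K^{1-d/2}\|\nabla w\|_{L^2(K)}+C\eta\big(\mathcal G_{N_1}(\phi J(v))\big)_K .$$
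If $d_K<H$, then $\phi_K\le m^{-d}$, and (5.3) gives the same bound without its last term. By Lemma 1(iii),
$$\|\phi t\|_h\le C\eta^{-d/2}\|w\|_{\rm DG}+C\eta\|\phi J(v)\|_h .$$
On each face $e$, the constraint $w(x_K)=v_K$ implies
$$\big|[\![v]\!]|_e\big|\le|e|^{-1/2}\|[\![w]\!]\|_{L^2(e)}+\sum_{K\supset e}t_K .$$
Since $\phi\le1$ and $\phi$ is comparable on adjacent elements, we obtain $\|\phi J(v)\|_h\le C(\|w\|_{\rm DG}+\|\phi t\|_h)$. A small fixed $\eta$ completes the proof. ∎

Put $\sigma_e=m^2$ if $e$ is a face of an element with $d_K<2H$, and $\sigma_e=1$ otherwise. Replace $\mu$ by $\mu\sigma_e$ in (4.1), and denote the resulting form, matrix and solution by $\tilde a_{h,\theta}$, $\tilde A_{m,\theta}$ and $\tilde u_h$. Let $\|\cdot\|_\sigma$ and $|\!|\!|\cdot|\!|\!|_\sigma$ be the two DG norms with $h_e$ replaced by $h_e/\sigma_e$.

Use the trace inequality in (5.2) on elements with $d_K<2H$, and Lemma 10 on the others. This gives $|\!|\!|w|\!|\!|_\sigma\le C\|w\|_\sigma$ on $U_h^m$. The proof of Lemma 8 therefore applies, possibly with a larger $\mu_0$ that is still independent of $h$ and $m$. For $v\in U_h^m+H^2(\Omega)$ and $w\in U_h^m$ it yields
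$$|\tilde a_{h,\theta}(v,w)|\le C|\!|\!|v|\!|\!|_\sigma|\!|\!|w|\!|\!|_\sigma,\qquad\tilde a_{h,\theta}(w,w)\ge c|\!|\!|w|\!|\!|_\sigma^2 . \tag{5.4}$$
In the next two theorems, $\mu\ge\mu_0$ if $\theta=-1$, and $\mu>0$ if $\theta=1$.

**Theorem 3.** *Let the mesh be quasi-uniform and let (5.1) hold. If $u\in C^{m+1}(\overline\Omega)$, then*
$$\|u-\tilde u_h\|_{\rm DG}\le(Ch)^m\|\nabla^{m+1}u\|_{L^\infty(\Omega)} .$$
*If $\|\nabla^ku\|_{L^\infty(\Omega)}\le C_u^{k+1}k!$ for all $k$, there is $c_u>0$ such that the choice $m=\lfloor c_u/h\rfloor$ gives an error $O(e^{-c_u/h})$ as $h\to0$.*

*Proof.* Let $M=\|\nabla^{m+1}u\|_{L^\infty(\Omega)}$, and let $q_K$ be the Taylor polynomial of $u$ of degree $m$ at $x_K$. Integrating $m+1$ times along the path in (G2) gives, for $T\in S(K)$,
$$|(u-q_K)(x_T)|\le\frac{(C_\Omega H)^{m+1}}{(m+1)!}M\le(Ch)^{m+1}M .$$
On $K$ we have $|u-q_K|+h_K|\nabla(u-q_K)|\le2h^{m+1}M$. Lemma 9 and (2.2) now give
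$$|\!|\!|u-\mathcal R^mu|\!|\!|_\sigma\le m\,|\!|\!|u-\mathcal R^mu|\!|\!|_{\rm DG}\le(Ch)^mM .$$
Consistency and (5.4) prove the first claim. In the analytic case, $(m+1)!\le(2m)^m$ bounds the error by $C_u^2(2CC_umh)^m$. This is at most $C_u^2e^{-m}$ when $mh$ is small enough. ∎

To define the preconditioner, let $\Gamma=\{K:d_K<5H\}$, and let $E$ be the extension by zero from $\mathbb R^\Gamma$ to $\mathbb R^{n_e}$. Put
$$\chi_K:=\min\{1,(d_K/H-4)_+\},\qquad X:=\operatorname{diag}(\chi_K),\qquad A_\Gamma:=\tfrac12E^\top(\tilde A_{m,\theta}+\tilde A_{m,\theta}^\top)E,$$
$$P^{-1}:=XA_0^{-1}X+EA_\Gamma^{-1}E^\top .$$
This is an additive preconditioner of auxiliary space type [25, 26].

**Theorem 4.** *Let the mesh be quasi-uniform and let (5.1) hold, so that every patch has $\dim\mathbb P_m$ elements and radius $O(mh)$. Then $P^{-1}$ is symmetric positive definite, and*
$$\kappa(P^{-1}\tilde A_{m,\theta})\le C,\qquad\theta=\pm1,$$
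*with $C$ independent of $h$ and $m$.*

*Proof.* The matrix $A_\Gamma$ is positive definite by (5.4). The block matrix $[X\ \ E]$ is onto, because $\chi=1$ outside $\Gamma$. Hence $P^{-1}$ is positive definite, and a Lagrange multiplier computation gives
$$\|\mathbf v\|_P^2=\min\big\{\|\mathbf z\|_{A_0}^2+\|\mathbf y\|_{A_\Gamma}^2:\ X\mathbf z+E\mathbf y=\mathbf v\big\}. \tag{5.5}$$
By (5.4), it suffices to prove that $\|\mathbf v\|_P$ and $\|\mathcal R^mv\|_\sigma$ are uniformly equivalent.

*The cutoff is stable.* Let $z\in U_h^0$. Let $\tilde z\in H_0^1(\Omega)$ be the continuous piecewise linear function obtained by averaging $z$ at the interior vertices. By [13, Theorem 2.2],
$$h^{-1}\|z-\tilde z\|_{L^2(\Omega)}+\|\nabla\tilde z\|_{L^2(\Omega)}\le C\|z\|_{\rm DG}.$$
Hardy's inequality on Lipschitz domains [10, §1.4.4] states that $\|\tilde z/\operatorname{dist}(\cdot,\partial\Omega)\|_{L^2(\Omega)}\le C\|\nabla\tilde z\|_{L^2(\Omega)}$. On the strip $\Sigma=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\le6H\}$ we therefore have $\|z\|_{L^2(\Sigma)}\le CH\|z\|_{\rm DG}$.

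For adjacent elements, $|\chi_K-\chi_T|\le2h/H$, and this difference vanishes unless both lie in $\Sigma$. Thus
$$\|\chi z\|_{\rm DG}\le C\big(\|z\|_{\rm DG}+H^{-1}\|z\|_{L^2(\Sigma)}\big)\le C\|z\|_{\rm DG}.$$
Both $\chi z$ and $\mathcal R^m(\chi z)$ vanish on elements with $d_K\le3H$. In particular, they vanish on both sides of every face with $\sigma_e\ne1$. On all other elements (3.9) applies. The proof of the upper bound in Lemma 7 now gives
$$\|\mathcal R^m(\chi z)\|_\sigma=\|\mathcal R^m(\chi z)\|_{\rm DG}\le C\|\chi z\|_{\rm DG}\le C\|z\|_{\rm DG}. \tag{5.6}$$
For any splitting in (5.5), the triangle inequality, (5.6) and (5.4) give $\|\mathcal R^mv\|_\sigma\le C(\|\mathbf z\|_{A_0}+\|\mathbf y\|_{A_\Gamma})$. Hence $\|\mathcal R^mv\|_\sigma\le C\|\mathbf v\|_P$.

*A stable splitting exists.* Given $v\in U_h^0$, let $w=\mathcal R^mv$. Set $z_K=v_K$ if $d_K\ge2H$, and let $z_K$ be the mean of $w$ over $K$ otherwise. In the first case,
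$$h_K^{-1}\|w-z_K\|_{L^2(\partial K)}^2\le Ch_K^d\|\nabla w\|_{L^\infty(K)}^2 .$$
In the second case, the trace and Poincaré inequalities bound the same quantity by $C\|\nabla w\|_{L^2(K)}^2$. Lemma 10 then gives
$$\|z\|_{\rm DG}\le\|w\|_{\rm DG}+\|w-z\|_{\rm DG}\le C\|w\|_\sigma .$$
Since $\chi z=\chi v$, the remainder $v-\chi z=(1-\chi)v$ is supported in $\Gamma$, so its vector has the form $E\mathbf y$. By (5.4) and (5.6),
$$\|\mathbf y\|_{A_\Gamma}\le C\|w-\mathcal R^m(\chi z)\|_\sigma\le C\|w\|_\sigma .$$
So (5.5) gives $\|\mathbf v\|_P\le C\|w\|_\sigma$. Consequently (4.4) holds with $P$ and $\tilde A_{m,\theta}$ in place of $A_0$ and $A_{m,\theta}$, and the bound follows as in Theorem 2. ∎

**Remark 3.** Under (5.1), two unknowns are coupled only if their barycenters are within $2H+2h$ of each other. Every row of $\tilde A_{m,\theta}$ therefore has $O(m^d)$ nonzero entries. The system $A_\Gamma$ has $O(mh\,n_e)$ unknowns. This is a vanishing fraction of all unknowns as $mh\to0$, but a fixed fraction when $m$ is proportional to $1/h$.

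## 6. Conclusions

With patches of exactly $\dim\mathbb P_m$ elements chosen by a weighted determinant criterion, the piecewise constant preconditioner is uniform in both $h$ and $m$. This holds for $m^2h\le c$ on meshes satisfying Assumption 1, and it removes both degree-dependent factors from (1.1). On quasi-uniform meshes, a larger penalty and an exact solve in a boundary layer extend the uniform bound to $mh\le c$. We have not optimized $\varepsilon$ or $\alpha$, and we report no numerical experiments. Practical values of these parameters remain to be determined.
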